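\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniqueness and State-Space Dimension in\\ Linear-Quadratic $N$-person Games with Ergodic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-person stochastic differential games with linear dynamics in $\R^d$ and quadratic long-time-average costs. We ask for which state costs the associated Hamilton-Jacobi-Bellman and Kolmogorov-Fokker-Planck system has exactly one quadratic-Gaussian solution, whatever the drifts, noises and control costs. The answer is given by a critical value of the weight that the players put on their own displacement. If they interact isotropically, through an $N\times N$ matrix $M$, this value is nondecreasing in $d$ and is at most the value at which the costs become displacement monotone with weights. We prove that the two values coincide for every $M$ if and only if $N\le d(d+3)/2$. Under the mean-field scaling $|M_{ij}|\le 1/N$ they differ by at most $16\,d^{-1/3}$, for any number of players, and in some arbitrarily large games they differ by at least a constant times $d^{-2}$.
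\end{abstract}

\section{Introduction}

Let $N$ players move in $\R^d$ according to
\begin{equation}\label{sde}
dX^i_t=(A^iX^i_t-\alpha^i_t)\,dt+\sigma^i dW^i_t\,,\qquad i=1,\dots,N\,,
\end{equation}
where the Brownian motions $W^i$ are independent, $\det\sigma^i\ne0$, and the control $\alpha^i$ is adapted to $W^i$. Player $i$ minimizes
\begin{equation}\label{cost}
J^i=\liminf_{T\to\infty}\frac1T\,\E\left[\int_0^T\frac{(\alpha^i_t)^TR^i\alpha^i_t}{2}+F^i(X_t)\,dt\right],
\end{equation}
where $R^i$ is symmetric positive definite and
\begin{equation}\label{F}
F^i(X)=s|X^i|^2-2\Big\langle X^i,\sum_{j\ne i}\cM_{ij}X^j+h_i\Big\rangle+G^i\big((X^j)_{j\ne i}\big)\,.
\end{equation}
Here $s>0$, the $\cM_{ij}$ are $d\times d$ matrices, $h_i\in\R^d$, and $G^i$ is a polynomial of degree at most two. These are the games of Bardi and Priuli \cite{BP}: their costs take the form \eqref{F} after a linear change of coordinates for each player. We call \emph{dynamics} any choice of $(A^i,\sigma^i,R^i)_{1\le i\le N}$. We call the interaction \emph{isotropic} if $\cM_{ij}=M_{ij}I_d$ for a real $N\times N$ matrix $M$, the \emph{network}. Then $M_{ij}>0$ means that player $i$ imitates player $j$, and $M_{ij}<0$ that he avoids him. A network defines a game in every dimension.

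In \cite{BP} affine Nash equilibria are obtained from the quadratic-Gaussian solutions of a system of $N$ Hamilton-Jacobi-Bellman and $N$ Kolmogorov-Fokker-Planck equations, extending the case $d=1$ of \cite{Bardi}. Two kinds of uniqueness conditions appear there. The first is the invertibility of a block matrix in which costs and dynamics are mixed. The second is a monotonicity condition, which involves the costs alone and is sufficient but not necessary. This suggests two problems:

\smallskip
\n 1. to find the state costs for which the quadratic-Gaussian solution is unique \emph{for all dynamics};

\n 2. for a given network, to understand how the answer depends on $d$, and how far it can be from monotonicity, in particular when $N$ is large.
\smallskip

The first problem has a short answer (Theorem \ref{t1}). There is a critical value $\gamma$ such that uniqueness holds for all dynamics if $s>\gamma$, and fails for some dynamics if $s<\gamma$. For a network we write it as $\gamma_d(M)$. If $\og(M)$ denotes the value of $s$ at which the costs become displacement monotone, after each of them is multiplied by a suitable positive weight, then
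\[
\gamma_1(M)\le\gamma_2(M)\le\dots\le\og(M)\,.
\]

Our main results concern the second problem. The inequalities above can be strict at any step: there are costs which give uniqueness for all dynamics in $\R^d$ but not in $\R^{d+1}$. This takes at least $(d+1)(d+2)/2$ players, and that many are enough (Theorem \ref{t2}). Thus
\[
\gamma_d(M)=\og(M)\ \text{ for all networks } M\qquad\Longleftrightarrow\qquad N\le \frac{d(d+3)}2\,.
\]
The dimension needed for exact equality therefore grows like $\sqrt{2N}$. In the mean-field scaling, however, the dimension needed for approximate equality does not depend on the number of players. Theorems \ref{t3} and \ref{t4} give
\begin{equation}\label{main}
10^{-8}\,d^{-2}\ \le\ \sup\big\{\og(M)-\gamma_d(M)\ :\ N\ge1,\ |M_{ij}|\le 1/N\big\}\ \le\ 16\,d^{-1/3}\,.
\end{equation}
So, for isotropic interactions in this scaling, monotonicity is never exactly necessary in a fixed dimension, but it is necessary up to an error that decays polynomially in $d$. We do not determine the optimal exponent.

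The proofs reduce non-uniqueness to the existence of $N$ vectors of $\R^d$ satisfying $N$ quadratic inequalities. If monotonicity fails, such vectors exist in $\R^N$, and the task is to lower the dimension while keeping \emph{every} inequality. A random projection alone does not do this, for two reasons. The inequalities may involve nearly orthogonal vectors, and for large $N$ some of them are violated in any case. We remove the first obstacle by complex interpolation. We remove the second by discarding the violating players together with those whose vectors are small.

Monotonicity conditions go back to Rosen \cite{Rosen} for static games and to Lasry and Lions \cite{LL} for Mean-Field Games; see \cite{GMMZ} for displacement monotonicity and \cite{BC} for several populations. In recent work on linear-quadratic games they are assumed, as in the study of the long-time behaviour of \eqref{sde}--\eqref{cost} in \cite{CJ} and of closed-loop games with isotropic costs in \cite{CR,Red}. Examples with infinitely many solutions when such a condition fails are given in \cite{LM}. The condition $s>\gamma$ is a block $P$-property, whose sufficiency for uniqueness in static games is well known \cite{FP,PO}.

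On the matrix side, $\gamma_1$ and $\og$ correspond to $P$-matrices and to Lyapunov diagonal stability. The equality $\gamma_N=\og$ is a form of the theorems of Barker, Berman and Plemmons \cite{BBP} and of Kraaijevanger \cite{Kra}, and the case $d=1$ of Theorem \ref{t2} is classical. The closest earlier work we know is by Troeng \cite{Tro}. Using the rank bound of Barvinok \cite{Bar}, he showed that the complex structured singular value of a real matrix equals its convex upper bound for five blocks, and not for six. After a Cayley transform this is essentially the case $d=2$ of Theorem \ref{t2}. We use the same rank argument, and our examples for general $d$ follow the pattern of his. Random projections \cite{JL} are a standard tool for approximate rank reduction, with an error that grows with the number of constraints \cite{SYZ}. Errors independent of $N$ are known for a single quadratic objective, through Grothendieck-type inequalities \cite{BOV}, but for the complex structured singular value Treil \cite{Tre} showed that the ratio to the convex bound is unbounded. We are not aware of an earlier estimate like \eqref{main}.

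Section \ref{s2} collects the preliminary material and Section \ref{s3} solves the first problem. Section \ref{s4} gives the exact relation between $N$ and $d$, and Section \ref{s5} deals with large populations. Section \ref{s6} contains some explicit cases.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|$ for the operator norm.

\subsection{Two facts on quadratic forms}

The following statements are known, see \cite{BBP} and \cite{Bar,Pat}. We include their short proofs.

\begin{prop}\label{p:forms}
Let $\Phi_1,\dots,\Phi_N$ be real symmetric matrices of the same size.
\begin{description}
\item{\it (i)} If no combination $\sum_i\theta_i\Phi_i$ with all $\theta_i>0$ is negative definite, there is a positive semidefinite $Y\ne0$ with $\tr(\Phi_iY)\ge0$ for all $i$.
\item{\it (ii)} For every positive semidefinite $Y$ there is a positive semidefinite $Y'$ with $\tr(\Phi_iY')=\tr(\Phi_iY)$ for all $i$, whose rank $r$ satisfies $r(r+1)/2\le N$.
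\end{description}
\end{prop}

\n{\it Proof.} {\it (i)} By continuity no convex combination of the $\Phi_i$ is negative definite. Hence $\min_\theta\max_Y\sum_i\theta_i\tr(\Phi_iY)\ge0$, where $\theta$ ranges in the simplex and $Y\ge0$ has trace one. The minimax theorem gives the claim.

{\it (ii)} Among the matrices $Y'\ge 0$ with the given traces take one of minimal rank $r$, and write $Y'=UU^T$ where $U$ has $r$ columns. If $r(r+1)/2>N$, there is a symmetric $S\neq0$ with $\tr(\Phi_iUSU^T)=0$ for all $i$. Multiplying $S$ by a real number, we may assume that its smallest eigenvalue is $-1$. Then $U(I+S)U^T$ contradicts the minimality.~~$\diamond$

\subsection{The HJB--KFP system}

Set $\nu^i=\sigma^i(\sigma^i)^T/2$ and $H^i(x,p)=\frac12p^T(R^i)^{-1}p-p^TA^ix$. The system associated with the game in \cite{BP} is, for $i=1,\dots,N$,
\begin{equation}\label{pde}
\left\{\begin{array}{l}
-\tr(\nu^iD^2v^i)+H^i(x,\nabla v^i)+\lambda^i=f^i(x;m)\\[3pt]
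-\tr(\nu^iD^2m^i)-\mathrm{div}\big(m^i\,\partial_pH^i(x,\nabla v^i)\big)=0\\[3pt]
\int_{\R^d}m^i\,dx=1\,,\qquad m^i>0\,,
\end{array}\right.
\end{equation}
where
\[
f^i(x;m)=s|x|^2-2\ip{x}{(\cM\mu)_i+h_i}+c^i(m)\,,\qquad \mu_j=\int_{\R^d}x\,m^j(x)\,dx\,.
\]
Here $\cM=(\cM_{ij})$ is an $Nd\times Nd$ matrix, and the number $c^i(m)$ only affects $\lambda^i$. In the $N$-person game $\cM_{ii}=0$. We allow arbitrary diagonal blocks, so that \eqref{pde} also describes a Mean-Field Game with $N$ populations.

A solution is \emph{quadratic-Gaussian} if each $v^i$ is a polynomial of degree at most two with $v^i(0)=0$, and each $m^i$ is a Gaussian density. Let
\[
\cD=\mathrm{diag}(\cD^1,\dots,\cD^N)\,,\qquad \cD^i=\tfrac12(A^i)^TR^iA^i\ge0\,.
\]

\begin{prop}\label{p:QG}
Let $s>0$. Taking the means gives a bijection between the quadratic-Gaussian solutions of \eqref{pde} and the solutions $\mu\in\R^{Nd}$ of
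\begin{equation}\label{lin}
(\cD+sI-\cM)\,\mu=h\,.
\end{equation}
\end{prop}

\n{\it Proof.} We drop the index $i$ where possible. Let $v=\frac12x^T\Lambda x+\rho^Tx$ with $\Lambda$ symmetric, and set $K=A-R^{-1}\Lambda$. The Gaussian with mean $\mu_i$ and covariance $V>0$ solves the KFP equation if and only if
\begin{equation}\label{kfp}
K\mu_i=R^{-1}\rho\,,\qquad KV+VK^T+2\nu=0\,.
\end{equation}
The second equation has a solution $V>0$ if and only if all eigenvalues of $K$ have negative real part, and then $V$ is unique. The quadratic and linear terms of the HJB equation give
\[
\Lambda R^{-1}\Lambda-\Lambda A-A^T\Lambda=2sI_d\,,\qquad K^T\rho=2\big((\cM\mu)_i+h_i\big)\,,
\]
and the constant term determines $\lambda^i$. This Riccati equation has exactly one symmetric solution for which $K$ is stable \cite{LR}, and it can be written as $K^TRK=A^TRA+2sI_d$. Inserting $\rho=RK\mu_i$ in the condition on the linear terms gives \eqref{lin}.~~$\diamond$

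\begin{rem}\rm
Equation \eqref{lin} is the linear system of \cite[Theorem 1]{BP}. The existence criterion stated there also contains a Sylvester equation, which amounts to $KV+\nu=0$, that is, to reversibility of the optimal process. Since \eqref{kfp} only imposes the symmetric part of this identity, it is not needed; the Riccati equation above is the one used in \cite{CJ}. The dynamics that we construct below have $A^i$ symmetric and $R^i,\sigma^i$ multiples of $I_d$, so they satisfy the Sylvester condition \cite[Section 6.1]{BP}. Our results are therefore the same whether or not it is imposed.
\end{rem}

\subsection{Two critical values}

For $t\in\R$ and $z=(z_1,\dots,z_N)\in(\R^d)^N$ set
\[
\varphi^t_i(z)=\ip{z_i}{(\cM z)_i}-t|z_i|^2\,,
\]
and define
\begin{align*}
\gamma(\cM)&=\max\big\{t\ :\ \text{there is } z\ne0 \text{ with }\varphi_i^t(z)\ge0\text{ for all } i\big\}\,,\\
\og(\cM)&=\inf\big\{t\ :\ \text{there are }\theta_i>0\text{ with }\textstyle\sum_i\theta_i\varphi_i^t\le0\text{ on }\R^{Nd}\big\}\,.
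\end{align*}
The maximum is attained by compactness, and $-\|\cM\|\le\gamma\le\og\le\|\cM\|$. Both quantities are positively homogeneous, and both increase by $c$ when $cI$ is added to $\cM$. If a positive combination of the $\varphi_i^t$ is negative definite, then $\og<t$.

To interpret $\og$, let $X^i,\tilde X^i$ be square integrable random vectors with laws $m^i,\tilde m^i$, and let $z_i=\E[X^i-\tilde X^i]$. Then
\[
\sum_i\theta_i\,\E\ip{\nabla f^i(X^i;m)-\nabla f^i(\tilde X^i;\tilde m)}{X^i-\tilde X^i}=2\sum_i\theta_i\Big(s\,\E|X^i-\tilde X^i|^2-\ip{z_i}{(\cM z)_i}\Big).
\]
\emph{Displacement monotonicity with weights} means that this is always nonnegative for some $\theta_i>0$. It holds if $s>\og$ and fails if $s<\og$. In the same way, the Lasry-Lions condition with weights is the inequality $\sum_i\theta_i\varphi^0_i\le0$.

For a network $M$ we write $(Mz)_i=\sum_jM_{ij}z_j$ in any dimension, and we set $\gamma_d(M)=\gamma(M\otimes I_d)$. This is nondecreasing in $d$, while $\og(M\otimes I_d)=\og(M)$ for all $d$. We will use Proposition \ref{p:forms} for networks in the following way. A positive semidefinite $N\times N$ matrix of rank at most $k$ is the Gram matrix $Y=(\ip{z_i}{z_j})$ of vectors $z_i\in\R^k$. If $\Phi$ is the matrix of the quadratic form $y\mapsto (By)_i(B'y)_i$ on $\R^N$, where $B,B'$ are $N\times N$ matrices, then
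\begin{equation}\label{gram}
\tr(\Phi Y)=\ip{(Bz)_i}{(B'z)_i}\,.
\end{equation}

\section{$N$-person game}\label{s3}

By Proposition \ref{p:QG} the relevant condition is the one of \cite{BP}:

\begin{description}
\item{\bf (U)} the matrix $\cD+sI-\cM$ is invertible.
\end{description}

If {\bf (U)} holds, \eqref{pde} has exactly one quadratic-Gaussian solution for every $h$. If it fails, there are infinitely many for $h=0$ and none for almost every $h$.

\begin{thm}\label{t1}
Let $s>0$.
\begin{description}
\item{\it (i)} If $s>\gamma(\cM)$, then {\bf (U)} holds for all dynamics, and $\|(\cD+sI-\cM)^{-1}\|$ is bounded independently of the dynamics.
\item{\it (ii)} If $s<\gamma(\cM)$, then {\bf (U)} fails for some dynamics with $A^i$ symmetric negative definite, $R^i=2I_d$ and $\sigma^i=I_d$.
\item{\it (iii)} If $s=\gamma(\cM)$, then either {\bf (U)} fails for some dynamics, or the inverse is not bounded independently of the dynamics.
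\end{description}
\end{thm}

\n{\it Proof.} {\bf Step 1.} If $s>\gamma$, the continuous function $\max_i(-\varphi_i^s)$ is positive on the unit sphere, so it is at least some $c>0$ there. Given $z$, choose $i$ with $-\varphi^s_i(z)\ge c|z|^2$. Since $\cD^i\ge0$,
\[
c|z|^2\le\ip{z_i}{((\cD+sI-\cM)z)_i}\le|z|\,|(\cD+sI-\cM)z|\,.
\]
This proves {\it (i)}.

\smallskip
\n{\bf Step 2.} Let $s<\gamma$ and write $w=(\cM-sI)z$. By the definition of $\gamma$ there is $z\ne0$ such that $\ip{z_i}{w_i}>0$ whenever $z_i\ne0$. Choose such a $z$ with the largest number of nonzero components. Then $z_i=0$ implies $w_i=0$. Indeed, otherwise we could replace $z_i$ by $\ve w_i$, and for small $\ve>0$ we would gain a strict inequality at $i$ and keep all the others.

If $z_i\ne0$, let $\Pi_i$ be the orthogonal projection onto $z_i^\perp$ and set
\[
\cD^i=\frac{w_iw_i^T}{\ip{z_i}{w_i}}+\Pi_i\,.
\]
If $z_i=0$, set $\cD^i=I_d$. In both cases $\cD^i$ is positive definite and $\cD^iz_i=w_i$. The choice $A^i=-(\cD^i)^{1/2}$, $R^i=2I_d$ gives $(\cD+sI-\cM)z=0$, which proves {\it (ii)}.

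\smallskip
\n{\bf Step 3.} If the inverse existed and were uniformly bounded at $s=\gamma$, then {\bf (U)} would hold for all dynamics at slightly smaller values of $s$. This contradicts {\it (ii)}.~~$\diamond$

\begin{rem}\label{r:comm}\rm
For a network, if the matrices $\cD^i$ commute, then \eqref{lin} splits into $d$ systems with scalar players, and {\bf (U)} holds as soon as $s>\gamma_1(M)$. The dependence on $d$ studied below is thus due to players whose preferred directions are not aligned.
\end{rem}

\section{Isotropic interactions}\label{s4}

We now determine when monotonicity is necessary, in the sense that $\gamma=\og$.

\begin{thm}\label{t2}
Let $d\ge1$.
\begin{description}
\item{\it (i)} If $N\le d(d+3)/2$, then $\gamma_d(M)=\og(M)$ for every network $M$.
\item{\it (ii)} If $N>d(d+3)/2$, there is a network with zero diagonal such that
\[
0\le\gamma_d(M)<\gamma_{d+1}(M)=\og(M)=1\,.
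\]
\item{\it (iii)} The equality $\gamma(\cM)=\og(\cM)$ holds for all block matrices $\cM$, isotropic or not, if and only if $N\le2$.
\end{description}
\end{thm}

For the network in {\it (ii)} and $\gamma_d(M)<s<1$, the $N$-person game in $\R^d$ has exactly one quadratic-Gaussian solution for all dynamics, although no choice of weights makes its costs displacement monotone. In $\R^{d+1}$ the same network gives infinitely many solutions for suitable dynamics and $h=0$.

\medskip
\n{\it Proof.} Step 1 proves {\it (i)}, Steps 2--4 prove {\it (ii)}, and Step 5 proves {\it (iii)}. We set
\[
n=d+1\,,\qquad N_0=\frac{n(n+1)}2=\frac{d(d+3)}2+1\,.
\]

\n{\bf Step 1.} No positive combination of the forms $\varphi_i^{\og}$ on $\R^N$ is negative definite. By Proposition \ref{p:forms}{\it (i)} and \eqref{gram} there is a nonzero $z\in(\R^N)^N$ with $\varphi_i^{\og}(z)\ge0$ for all $i$. For $t<\og$ the numbers $\varphi_i^t(z)$ are nonnegative and not all zero. By Proposition \ref{p:forms}{\it (ii)} they are equal to $\varphi^t_i(z')$ for some $z'\in(\R^r)^N$ with $r(r+1)/2\le N<N_0$. Hence $r\le d$ and $z'\ne0$, so $\gamma_d\ge t$.

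\smallskip
\n{\bf Step 2.} Write $a\odot b=ab^T+ba^T$. We claim that there are $a_i,b_i\in\R^n$, $i=1,\dots,N_0$, such that the $a_i$ span $\R^n$, the matrices $a_i\odot b_i$ span the space of symmetric matrices with zero trace, and
\begin{equation}\label{ab}
\sum_{i=1}^{N_0}a_i\odot b_i=0\,.
\end{equation}
As the first $N_0-1$ pairs take $(e_k,e_l)$ for $k<l\le n$ and $(e_k+e_n,e_k-e_n)$ for $k<n$. Their products form a basis of that space, and their first members span $\R^n$. As the last pair take
\[
a_{N_0}=(1,\dots,1,n)\,,\qquad b_{N_0}=(n,\dots,n,-d)\,.
\]
These two vectors are orthogonal, and all entries of their product are nonzero. Therefore $a_{N_0}\odot b_{N_0}=\sum_{i<N_0}c_i\,a_i\odot b_i$ with all $c_i\ne0$. Replacing $b_i$ by $-c_ib_i$ for $i<N_0$ proves the claim. Note that $\ip{a_i}{b_i}=0$ for all $i$.

\smallskip
\n{\bf Step 3.} Let $U$ and $W$ be the $N_0\times n$ matrices with rows $a_i^T$ and $b_i^T$. By \eqref{ab}, $U^TW$ is skew-symmetric. Set
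\[
U^+=(U^TU)^{-1}U^T\,,\qquad \Pi=I-UU^+\,,\qquad Q=\Pi+WU^+-(U^+)^TW^T\Pi\,.
\]
Then $QU=W$. Writing $y\in\R^{N_0}$ as $y=Ux+\Pi y$ with $x=U^+y$, we find
\begin{equation}\label{Q}
y^TQy=|\Pi y|^2+y^TWx-x^TW^T\Pi y=|\Pi y|^2+x^TU^TWx=|\Pi y|^2\,.
\end{equation}
We claim that
\begin{equation}\label{rigid}
z\in(\R^d)^{N_0}\,,\quad \ip{z_i}{(Qz)_i}\le0\ \text{ for all } i\qquad\Longrightarrow\qquad z=0\,.
\end{equation}
Let $Z$ be the matrix with rows $z_i^T$. By \eqref{Q} the sum of these inner products is $|\Pi Z|^2$. Hence they all vanish, and $Z=UX$ for an $n\times d$ matrix $X$. Then $QZ=WX$, and so $a_i^TXX^Tb_i=0$ for all $i$. By Step 2, $XX^T$ is orthogonal to all symmetric matrices with zero trace, so it is a multiple of $I_n$. Its rank is at most $d<n$, hence $X=0$.

\smallskip
\n{\bf Step 4.} Applying \eqref{rigid} to $z$ with one nonzero component shows that $Q_{ii}>0$. Define
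\[
M=I-\mathrm{diag}(Q_{11},\dots,Q_{N_0N_0})^{-1}Q\,.
\]
This matrix has zero diagonal, so $\gamma_d(M)\ge0$, and $\varphi^1_i(z)=-\ip{z_i}{(Qz)_i}/Q_{ii}$. By \eqref{rigid}, $\gamma_d(M)<1$. The choice $z_i=a_i$ gives $(Qz)_i=b_i\perp z_i$, so $\gamma_{d+1}(M)\ge1$. By \eqref{Q}, the weights $\theta_i=Q_{ii}$ give $\og(M)\le1$. If $N>N_0$ we add zero rows and columns. This changes none of the three values, since they are nonnegative.

\smallskip
\n{\bf Step 5.} If $N\le2$, repeat Step 1 with the forms $\varphi_i^t$ on $\R^{Nd}$. The resulting matrix $Y'$ has rank one, so $Y'=zz^T$ and $\gamma(\cM)\ge t$. If $N\ge3$, take the network $M$ given by {\it (ii)} in dimension one and set $\cM=M\otimes e_1e_1^T$. Restricting to the first coordinates gives $\og(\cM)\ge1$. Suppose that $t>0$, $z\neq 0$ and $\varphi_i^t(z)\ge0$ for all $i$. Then the vector $y\in\R^N$ of the first coordinates satisfies $y_i(My)_i\ge t|z_i|^2\ge ty_i^2$, and in particular $y\ne0$. Hence $\gamma(\cM)\le\gamma_1(M)<1$.~~$\diamond$

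\begin{rem}\rm
The example is also relevant for nonlinear models with $N$ populations. Suppose that population $i$ minimizes an arbitrary long-run cost of its own, minus $2\ip{\mu_i}{g_i}$, and that for each given $g_i$ the optimal mean $\mu_i$ is unique. In equilibrium $g=\cM\mu+h$. Let $z$ be the difference of the means of two stationary equilibria. Adding the two optimality inequalities of population $i$, as in \cite{LL}, gives $\ip{z_i}{(\cM z)_i}>0$ whenever $z_i\ne0$. So the means are unique if $\gamma(\cM)\le0$. With $M$ as in {\it (ii)} and $\gamma_d(M)<t<1$, the network $M-tI$ has this property in $\R^d$, and it violates the Lasry-Lions condition for all weights.
\end{rem}

\section{Large populations}\label{s5}

In the large population limit of \cite{BP} the interaction between two players is of order $1/N$. We keep this scaling, but we do not ask the players to be nearly identical, nor the network to be symmetric. The section is devoted to the following two results.

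\begin{thm}\label{t3}
Let $M$ be a real $N\times N$ matrix and $d\ge1$.
\begin{description}
\item{\it (i)} {\bf [General networks]} $\quad\og(M)-\gamma_d(M)\le12\,\|M\|\sqrt{(\log N)/d}$.
\item{\it (ii)} {\bf [Mean-field scaling]} If $|M_{ij}|\le\kappa/N$ for all $i,j$, then
\[
\og(M)-\gamma_d(M)\le16\,\kappa\,d^{-1/3}\,.
\]
\end{description}
\end{thm}

\begin{thm}\label{t4}
For every $d\ge1$ there are arbitrarily large $N$ and networks with zero diagonal and $|M_{ij}|\le1/N$ such that $\og(M)-\gamma_d(M)\ge10^{-8}d^{-2}$.
\end{thm}

\begin{rem}\rm
Together with Theorem \ref{t1}, part {\it (ii)} says the following. If a game in $\R^d$ with $|M_{ij}|\le\kappa/N$ has a unique quadratic-Gaussian solution for all dynamics, then its costs become displacement monotone with weights as soon as $s$ is increased by more than $16\kappa d^{-1/3}$. The number of players plays no role.
\end{rem}

If $\og(L)\ge0$, Step 1 of the proof of Theorem \ref{t2} gives vectors $u_i$ with $\ip{u_i}{(Lu)_i}\ge0$. But $(Lu)_i$ may be much longer than $u_i$ and orthogonal to it, and then a small change of the angle has a large effect on the ratio $\ip{u_i}{(Lu)_i}/|u_i|^2$. The next lemma provides vectors without this defect. Its proof uses the device, familiar from Stein's interpolation theorem, of letting the weights depend holomorphically on a parameter.

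\begin{lem}\label{l:sector}
Let $L$ be a real $N\times N$ matrix with $\|L\|<1$ and $\og(L)\ge0$. For every $\tau>0$ there is a nonzero $u\in(\R^N)^N$ such that $w=Lu$ satisfies
\begin{equation}\label{sector}
\ip{u_j}{w_j}\ge\tau\big(|w_j|^2-|u_j|^2\big)\,,\qquad j=1,\dots,N\,.
\end{equation}
\end{lem}

\n{\it Proof.} For $\alpha\in\R$ and $\Theta=\mathrm{diag}(\theta_j)$ with $\theta_j>0$, consider on $\mathbb C^N$ the Hermitian form
\[
q_{\alpha,\Theta}(y)=\sum_j\theta_j\Big(2\cos\alpha\ \mathrm{Re}\big(\overline{y_j}\,(Ly)_j\big)+\sin\alpha\,\big(|(Ly)_j|^2-|y_j|^2\big)\Big).
\]
Since $\|L\|<1$, the form $q_{\pi/2,I}$ is negative definite. Let $\ve=\arctan(2\tau)\in(0,\pi/2)$ and suppose that the statement is false. By Proposition \ref{p:forms}{\it (i)} and \eqref{gram} there is $\Theta$ such that $q_{-\ve,\Theta}$ is negative definite on $\R^N$. It is then negative definite on $\mathbb C^N$, because $L$ is real.

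Let $C=(I+\ii L)(I-\ii L)^{-1}$. If $x=(I-\ii L)y$, then for every positive diagonal $\Theta'$
\[
x^*\Theta' Cx=\sum_j\theta'_j\Big(|y_j|^2-|(Ly)_j|^2+2\ii\,\mathrm{Re}\big(\overline{y_j}\,(Ly)_j\big)\Big),
\]
and therefore
\begin{equation}\label{cayley}
\mathrm{Im}\big(e^{-\ii\alpha}x^*\Theta' Cx\big)=q_{\alpha,\Theta'}(y)\,.
\end{equation}
Set $\beta=\pi/2+\ve<\pi$, fix $x\ne0$, and consider the entire function
\[
F(\zeta)=e^{\ii(\beta\zeta-\pi/2)}\ x^*\,\Theta^{\zeta/2}\,C\,\Theta^{-\zeta/2}\,x\,.
\]
For $\zeta=\zeta_1+\ii\zeta_2$ put $\xi=\Theta^{-\zeta/2}x$, so that $x^*\Theta^{\zeta/2}=\xi^*\Theta^{\zeta_1}$. By \eqref{cayley},
\begin{equation}\label{ImF}
\mathrm{Im}\,F(\zeta)=e^{-\beta\zeta_2}\ q_{\pi/2-\beta\zeta_1,\ \Theta^{\zeta_1}}\big((I-\ii L)^{-1}\xi\big)\,.
\end{equation}
Thus the harmonic function $\mathrm{Im}\,F$ is negative on the lines $\zeta_1=0$ and $\zeta_1=1$. Between them it is $O(e^{\beta|\zeta_2|})$, with $\beta<\pi$. By the Phragm\'en--Lindel\"of principle and the strong maximum principle it is negative in the whole strip.

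We evaluate \eqref{ImF} at the real point $\zeta_0=\pi/(2\beta)\in(0,1)$. Since $x\neq 0$ is arbitrary, the form $q_{0,\Theta^{\zeta_0}}$ is negative definite. This gives $\og(L)<0$, a contradiction.~~$\diamond$

\medskip
\n{\it Proof of Theorem \ref{t3}.} By homogeneity we assume $\|M\|\le1$ in {\it (i)} and $\kappa=1$ in {\it (ii)}. The latter also implies $\|M\|\le1$. In both cases $\og-\gamma_d\le2$.

\smallskip
\n{\bf Step 1.} Let $0<\tau\le1/4$. The matrix $L=(M-\og(M) I)/3$ has $\|L\|\le2/3$ and $\og(L)=0$. Take $u$ and $w$ from Lemma \ref{l:sector}. Let $\Gamma$ be a $d\times N$ matrix with independent Gaussian entries of mean $0$ and variance $1/d$, and set $z_i=\Gamma u_i\in\R^d$. Then $(Lz)_i=\Gamma w_i$, and $z\neq0$ almost surely. Call player $i$ \emph{bad} if $\ip{\Gamma u_i}{\Gamma(w_i+2\tau u_i)}<0$, and \emph{good} otherwise. A good player satisfies
\begin{equation}\label{good}
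\ip{z_i}{(Mz)_i}=\og|z_i|^2+3\ip{z_i}{(Lz)_i}\ge(\og-6\tau)|z_i|^2\,.
\end{equation}
We claim that
\begin{equation}\label{bad}
\mathbb P(i\text{ is bad})\le e^{-d\tau^2/2}\,.
\end{equation}
This is clear if $u_i=0$. Otherwise \eqref{sector} and $\tau\le1/4$ give
\[
\ip{u_i}{w_i+2\tau u_i}\ge\tau\big(|w_i|^2+|u_i|^2\big)\ge\tau\,|u_i|\,|w_i+2\tau u_i|\,.
\]
So the cosine $\varrho$ of the angle between $u_i$ and $w_i+2\tau u_i$ is at least $\tau$, and we may assume $\varrho<1$. Player $i$ is bad exactly when $\sum_{k=1}^d\xi_k\eta_k<0$, where the $(\xi_k,\eta_k)$ are independent pairs of standard Gaussians with correlation $\varrho$. For $\ell=\varrho/(1-\varrho^2)$,
\[
\E\,e^{-\ell\xi_k\eta_k}=\big(1+2\ell\varrho-\ell^2(1-\varrho^2)\big)^{-1/2}=(1-\varrho^2)^{1/2}\,.
\]
Markov's inequality now gives \eqref{bad}.

\smallskip
\n{\bf Step 2.} Let $\tau_0=\sqrt{2(\log N)/d}$. If $\tau_0<\tau\le1/4$, then by \eqref{bad} all players are good with positive probability, and \eqref{good} gives $\gamma_d\ge\og-6\tau$. If $\tau_0\ge1/4$, then $\og-\gamma_d\le2\le8\tau_0$. In both cases $\og-\gamma_d\le8\tau_0$, which proves {\it (i)}.

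\smallskip
\n{\bf Step 3.} For {\it (ii)} take $\tau=2d^{-1/3}$. We must show that $\og-\gamma_d\le8\tau$, so we may assume $\tau\le1/4$. Since $\E|z_j|^2=|u_j|^2$ and $d\tau^2/4=2/\tau$, the Cauchy--Schwarz inequality and \eqref{bad} give
\[
\E\big[|z_j|\,\mathbf 1_{\{j\text{ bad}\}}\big]\le e^{-2/\tau}|u_j|\,.
\]
On the other hand, $|z_j|$ is at least $d^{-1/2}$ times the sum of the absolute values of its coordinates, so $\E|z_j|\ge\sqrt{2/\pi}\,|u_j|$. Hence there is a realization of $\Gamma$ for which
\[
\sum_{j\text{ bad}}|z_j|<2e^{-2/\tau}\sum_j|z_j|\,.
\]
Fix it, and rescale $z$ so that $\frac1N\sum_j|z_j|=1$. Since $e^{1/\tau}\ge4/\tau$ for $\tau\le1/4$, we obtain
\begin{equation}\label{badmass}
\frac1N\sum_{j\text{ bad}}|z_j|\le\tau r_0\,,\qquad r_0:=\tfrac12e^{-1/\tau}\,.
\end{equation}

\n{\bf Step 4.} Discarding the bad players changes each $(Mz)_i$ very little, but the change may still be large compared with $|z_i|$. We therefore discard also the players with small $|z_i|$, and we choose the cut-off where their total effect is negligible. Let
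\[
\omega(r)=\frac1{Nr}\sum_{j:\,|z_j|\le r}|z_j|\,,\qquad r>0\,.
\]
Each nonzero $z_j$ contributes $1/N$ to $\int_0^\infty\omega(r)\,dr/r$, so this integral is at most $1$. Since $\int_{r_0}^{1/2}dr/r=1/\tau$, there is $r\in[r_0,1/2]$ with $\omega(r)\le\tau$.

Set $z'_i=z_i$ if $i$ is good and $|z_i|>r$, and $z_i'=0$ otherwise. By \eqref{badmass},
\[
\frac1N\sum_j|z_j-z_j'|\le\tau r_0+\tau r\le2\tau r<1\,.
\]
Hence $z'\ne0$. Moreover $|(Mz')_i-(Mz)_i|\le2\tau r$ for all $i$, because $|M_{ij}|\le1/N$. If $z_i'\neq0$, then $|z_i|>r$, and \eqref{good} yields
\[
\ip{z_i'}{(Mz')_i}\ge(\og-6\tau)|z_i|^2-2\tau r|z_i|\ge(\og-8\tau)|z'_i|^2\,.
\]
The same inequality is trivial if $z_i'=0$. Thus $\gamma_d\ge\og-8\tau$.~~$\diamond$

\medskip
\n{\it Proof of Theorem \ref{t4}.} Let $n=2048\,d$ and $k\ge1$. Take $N=k4^n$ players, with $k$ of them for each label $(a,b)\in\{-1,1\}^n\times\{-1,1\}^n$. In this proof $\E$ is the average over the players, so the coordinates of $a$ and $b$ are independent random signs. If $i$ and $j$ have labels $(a,b)$ and $(a',b')$, set
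\[
\widetilde M_{ij}=\frac1N\big(\ip{a}{a'}+\ip{b}{a'}-\ip{a}{b'}\big)\,.
\]
We regard $z$ as a vector-valued function of the player. Then
\begin{equation}\label{Mz}
\widetilde Mz=Xa+Xb-X'a\,,\qquad X:=\E[za^T]\,,\quad X':=\E[zb^T]\,.
\end{equation}

\n{\bf Step 1.} Let $z=a-\ip ab\,b/n$ be the projection of $a$ onto $b^\perp$ in $\R^n$. Then $X=(1-1/n)I_n$ and $X'=0$. Therefore
\[
\ip z{\widetilde Mz}=(1-1/n)\ip z{a+b}=(1-1/n)|z|^2
\]
for every player, and $\og(\widetilde M)\ge\gamma_n(\widetilde M)\ge1-1/n$.

\smallskip
\n{\bf Step 2.} Let $\eta=1-\gamma_d(\widetilde M)$. We claim that $\eta\ge1/(1024\,d)$, and we may assume $\eta\le1/2$. Choose $z$ with values in $\R^d$ such that $\E|z|^2=1$ and $\ip z{\widetilde Mz}\ge(1-\eta)|z|^2$ for every player. Write $z=Xa+e$. By \eqref{Mz},
\[
1-\eta\le\E\ip z{\widetilde Mz}=|X|^2=1-\E|e|^2\,.
\]
Thus $0\le\E|e|^2\le\eta$. Since $X'=\E[eb^T]$, Bessel's inequality gives $|X'|^2\le\eta$. For every player,
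\[
-\eta|z|^2\le\ip z{\widetilde Mz-z}=\ip{Xa}{Xb}+\ip e{Xb}-\ip z{X'a+e}\,.
\]
By the Cauchy--Schwarz inequality, the negative part of $\ip{Xa}{Xb}$ has average at most $\eta+\sqrt\eta+2\sqrt\eta\le4\sqrt\eta$. As $\ip{Xa}{Xb}$ has average zero,
\begin{equation}\label{up}
\E|a^TYb|\le8\sqrt\eta\,,\qquad Y:=X^TX\,.
\end{equation}
Khintchine's inequality with the constant of Szarek \cite{Sza} states that $\E|\ip xb|\ge|x|/\sqrt2$ for $x\in\R^n$. We apply it first in $b$ and then, after Jensen's inequality, to each coordinate of $Ya$. This gives
\[
\E|a^TYb|\ge\frac{\E|Ya|}{\sqrt2}\ge\frac1{\sqrt2}\Big(\sum_l\big(\E|(Ya)_l|\big)^2\Big)^{1/2}\ge\frac{|Y|}2\,.
\]
The matrix $Y$ has rank at most $d$ and trace $|X|^2\ge1/2$, so $|Y|\ge1/(2\sqrt d)$. Comparison with \eqref{up} proves the claim.

\smallskip
\n{\bf Step 3.} We have shown that $\og(\widetilde M)-\gamma_d(\widetilde M)\ge1/(2048\,d)$. All diagonal entries of $\widetilde M$ equal $n/N$, and $|\widetilde M_{ij}|\le3n/N$. The network $M=(\widetilde M-\frac nNI)/(3n)$ has zero diagonal and $|M_{ij}|\le 1/N$, and
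\[
\og(M)-\gamma_d(M)\ge\frac1{3\cdot2048^2\,d^2}\ge10^{-8}d^{-2}\,.
\]
Since $k$ is arbitrary, the proof is complete.~~$\diamond$

\begin{rem}\rm
We have not tried to optimize the constants. Besides the optimal exponent in \eqref{main}, we leave open whether $\og-\gamma_d$ tends to zero as $d\to\infty$, uniformly in $N$, under the sole assumption $\|M\|\le1$.
\end{rem}

\section{Examples}\label{s6}

\subsection{Normal networks}

If $\ell$ is an eigenvalue of $M$ with eigenvector $z\in\mathbb C^N=(\R^2)^N$, then $\ip{z_i}{(Mz)_i}=\mathrm{Re}\,\ell\,|z_i|^2$ for all $i$. Hence $\gamma_2(M)\ge\mathrm{Re}\,\ell$, and $\gamma_1(M)\ge\ell$ if $\ell$ is real. If $M$ is normal, equal weights show that $\og(M)$ is at most the largest real part of an eigenvalue. Therefore, for any number of players,
\[
\gamma_d(M)=\og(M)=\max\{\mathrm{Re}\,\ell\ :\ \ell\in\mathrm{spec}(M)\}\qquad\text{for } d\ge2\,.
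\]
This covers all translation-invariant networks on a finite abelian group. If $M$ is symmetric, the equality holds also for $d=1$.

\subsection{Cyclic avoidance}

Let $N\ge3$ be odd, and let each player avoid the next one: $(Mz)_i=-z_{i+1}$, with indices modulo $N$. On the line, $-z_iz_{i+1}\ge tz_i^2$ with $t>0$ and $z\ne0$ would force the signs to alternate around an odd cycle. So $\gamma_1(M)=0$, and the quadratic-Gaussian solution is unique for all dynamics and all $s>0$. Since $M$ is normal,
\[
\gamma_2(M)=\og(M)=\cos(\pi/N)\,,
\]
which is the constant of the secant criterion for cyclic systems \cite{AS}. In the plane, uniqueness therefore fails for suitable dynamics whenever $s<\cos(\pi/N)$.

For $N=3$ and $s<1/2$, take the unit vectors $z_i$ pointing to the vertices of an equilateral triangle. Then $w_i=-z_{i+1}-sz_i$ satisfies $\ip{z_i}{w_i}=1/2-s>0$. Step 2 of the proof of Theorem \ref{t1} gives three stable symmetric drifts, obtained from one another by rotations of $120^\circ$. With these drifts and $h=0$, every multiple of $z$ is the vector of means of a quadratic-Gaussian solution. By Remark \ref{r:comm} this cannot happen when the matrices $\cD^i$ commute.

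\subsection{Consensus models}

The costs $F^i=\frac1{N-1}\sum_{j\ne i}|X^i-X^j|^2$ correspond to $s=1$ and $M_{ij}=1/(N-1)$ for $j\ne i$. This network is symmetric with largest eigenvalue $1$, so $s=\gamma_d(M)=\og(M)$ in every dimension. The consensus game of \cite[Section 6.3]{BP} thus lies exactly at the critical value. This agrees with the finding there that uniqueness depends on the dynamics, and fails exactly when the matrices $A^i$ have a common null vector. By Theorem \ref{t1}, adding $\ve|X^i|^2$ to each cost, for any $\ve>0$, restores uniqueness for all dynamics.

\end{document}
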